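\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\w{{\bf w}}
\def\g{{\bf g}}
\def\bmu{{\boldsymbol{\mu}}}
\def\blam{{\boldsymbol{\lambda}}}
\def\beps{{\boldsymbol{\epsilon}}}
\def\calG{\mathcal{G}}
\def\calH{\mathcal{H}}
\def\calN{\mathcal{N}}
\def\calT{\mathcal{T}}
\def\calV{\mathcal{V}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\sumt{\sum_{t\in\calT_0}}
\def\sumT{\sum_{t\in\calT_1}}
\def\sumj{\sum_{j=1}^J}
\def\pto{\overset{p}{\rightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Universal Asymptotic Optimality of the Synthetic Control Method in Exchangeable Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The synthetic control (SC) estimator is known to be asymptotically as good as the best fixed average of control units. We give conditions under which it is as good as any estimator at all. Let the number of controls $J$ and the number of pretreatment periods $T_0$ diverge. The original, untuned SC counterfactual converges in probability to the conditional mean of the missing outcome, for every square-integrable array that is exchangeable across units and across periods and for every tie-breaking rule, if and only if $J=O(T_0^2)$. With $p\ge2$ moments the exact condition is $J=O(T_0^{1+p/2})$. No linearity, smoothness, rank or convex hull assumption is made. For units drawn from a common population, the same growth condition suffices when the latent shocks are geometrically mixing stationary Markov chains and outcomes also contain linear factors of bounded leverage, such as polynomial trends, with discrete or continuous loadings. The SC estimator then attains the lowest asymptotic trimmed mean squared prediction error among all estimators, including those that know the data generating process. Under serial dependence we require the posttreatment window to be long relative to $\log J$. At a fixed horizon, matching can do strictly better.
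\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of \citet{abadie2003} and \citet{abadie2010} predicts the untreated outcome of a treated unit by a convex combination of control units, fitted on the pretreatment periods. This is a narrow class of predictors. It is linear, does not extrapolate, and has no tuning parameter that could adapt it to the data. Its usual justification is correspondingly specific: outcomes follow a linear factor model, and the treated unit's loadings can be reproduced by those of the controls. Concern about nonlinearity has led to penalized versions of the method and to hybrids with matching \citep{abadie2021,kellogg2021}.

Under imperfect pretreatment fit, \citet{fermanpinto2021} show that the synthetic control (SC) estimator is generally biased when the number of controls $J$ is fixed. \citet{ferman2021} shows, in a linear factor model, that the bias disappears as $J$ grows if there are diluted weights that reproduce the treated loadings. \citet{zhang2022} turn from bias to risk. They prove that the SC estimator is asymptotically as good as the best fixed weight vector, also without a factor model. They assume bounded fourth moments, stability of the risk across the treatment date, and a growth condition that amounts to $J=o(T_0^{1/4})$ when the minimal risk is of constant order. The guarantees of \citet{hirshberg2021}, \citet{chen2023} and \citet{liao2025} also take a fixed weight vector as the benchmark. This leaves open how good the benchmark is. If outcomes are nonlinear in the unobservables, the best convex combination might be far worse than some other method.

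This paper compares the SCM with \emph{all} estimators. Our main assumption is that the units are drawn from a common population. Outcomes may depend on a unit's latent type, an aggregate state and an idiosyncratic shock through an arbitrary measurable function. The state and the shocks are geometrically mixing stationary Markov chains. Linear factors of bounded leverage, with discrete or continuous loadings, may be added.

First, we show that the SC counterfactual converges to the mean of the missing outcome given the treated unit's type and the aggregate state. It therefore attains the lowest asymptotic trimmed mean squared prediction error (MSPE) among all estimators. Negative weights, intercepts, factor methods and nonlinear learners cannot improve on it to first order, even with knowledge of the data generating process (DGP). This holds at every horizon if periods are independent. Under serial dependence it holds when the number of posttreatment periods is large relative to $\log J$. The pretreatment mean squared error converges to the variance that no method can predict.

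Second, we determine exactly how large the donor pool may be. With $p\ge2$ moments, the result holds for all DGPs if and only if $J=O(T_0^{1+p/2})$. The boundary is $T_0^2$ under finite variance and $T_0^3$ under finite fourth moments. For panels that are exchangeable in both directions, this gives a statement with no model in it at all, analogous to the universal consistency theorem of \citet{stone1977} for nearest neighbors.

Finally, we examine the scope of the result. With independent periods it survives selection into treatment on unobserved types, aggregate shocks and past outcomes, under an overlap condition. With serial dependence and a fixed horizon it fails, and matching can beat the SCM by an arbitrarily large factor. This qualifies the ranking of the two methods in \citet{zhang2022}.

Estimators designed for nonlinear latent structure are available. \citet{chatterjee2015} shows that singular value thresholding is consistent for every graphon, on average over entries. \citet{feng2023}, \citet{athey2025} and \citet{deaner2025} work with latent neighbors, and \citet{bonhomme2022} discretize the heterogeneity. \citet{arkhangelsky2023} study an entropy-regularized SCM with randomly sampled units and many treated units, assuming that linear combinations of the features approximate the relevant conditional mean. These procedures involve a threshold, a neighborhood size, a number of groups or a penalty. Our results concern the unmodified SCM with one treated unit. The closest antecedent is \citet{ferman2021}. We obtain his limit without linearity, and we derive the existence of diluted weights from the sampling of units.

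That derivation adapts an observation of \citet{cover1967}: a random point lies in the support of its own distribution. The harder step is to rule out overfitting when $J$ is far larger than $T_0$ and the variances of the controls are unbounded. There the sample covariance matrix does not converge entrywise, so the standard argument is unavailable. We use an unequal-scale version of Maurey's sampling argument \citep{pisier1981}, related to the entropy bounds of \citet{ball1990}, together with a device that deletes a vanishing share of the periods.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:theory} gives the main results. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model framework}\label{sec:model}

Unit $0$ is treated and units $1,\ldots,J$ form the donor pool. The pretreatment and posttreatment periods are $\calT_0=\{-T_0+1,\ldots,0\}$ and $\calT_1=\{1,\ldots,T_1\}$. Untreated outcomes are
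\begin{equation}\label{dgp}
y^N_{i,t}=\delta_t+\blam_t^\top\bmu_i+g_{i,t},\qquad g_{i,t}=g(u_i,v_t,\epsilon_{i,t}).
\end{equation}
Here $u_i$ is the type of unit $i$, $v_t$ is the aggregate state and $\epsilon_{i,t}$ is an idiosyncratic state. All three are unobserved and take values in Polish spaces, which may be infinite dimensional. The function $g$ is measurable and otherwise unknown. The time effects $\delta_t$ and the $F\times1$ factors $\blam_t$ are nonrandom, and the loadings $\bmu_i$ are a function of $u_i$. The number $F\ge0$ is fixed. Taking $g_{i,t}=\epsilon_{i,t}$ gives the linear factor model of \citet{abadie2010} with random loadings. We observe $y^N_{i,t}$, except that for $i=0$ and $t\in\calT_1$ we observe $y^N_{0,t}+\alpha_{0,t}$, where the treatment effect $\alpha_{0,t}$ is unrestricted.

Let $\calH=\{\w\in[0,1]^J:\sumj w_j=1\}$. The SC weight and counterfactual are
\begin{equation}\label{sc}
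\wh\w\in\arg\min_{\w\in\calH}L_{T_0}(\w),\quad
L_{T_0}(\w)=\frac1{T_0}\sumt\Big(y^N_{0,t}-\sumj w_jy^N_{j,t}\Big)^2,\quad
\wh y_t=\sumj\wh w_jy^N_{j,t}.
\end{equation}
Ties are broken by any measurable function of the pretreatment outcomes. The error of the resulting treatment-effect estimate is $\wh\alpha_{0,t}-\alpha_{0,t}=y^N_{0,t}-\wh y_t$.

We give the competitors more than the data. Let $\calG$ be the $\sigma$-field generated by all types, the entire aggregate path, the entire idiosyncratic paths of all controls, and $\{\epsilon_{0,t}:t\le0\}$. An \emph{estimator} is any collection $\wt y=(\wt y_t)_{t\in\calT_1}$ of $\calG$-measurable predictions, one collection for each $T_0$. It may depend on the DGP.

All limits are as $T_0\to\infty$, with $J$ and $T_1$ being functions of $T_0$. The function $g$ and the law of the latent variables do not change with $T_0$.

\section{Theoretical results}\label{sec:theory}

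We first identify the limit of the SC counterfactual, then deduce its optimality, and then show that the restriction on $J$ cannot be weakened.

\subsection{Convergence of the SC counterfactual}

\begin{condition}\label{c:units}\
\begin{enumerate}[(i)]
\item The pairs $(u_i,\{\epsilon_{i,t}\}_{t\in\mathbb Z})$, $i=0,1,2,\ldots$, are i.i.d.\ and independent of $\{v_t\}_{t\in\mathbb Z}$.
\item The law of $\bmu_i$ is a countable mixture of laws, each of which is a point mass or has a density on an affine subspace of $\mathbb R^F$.
\end{enumerate}
\end{condition}

Part (i) makes the units exchangeable. Dependence across units runs through $v_t$ and may be strong, but local dependence between particular units is excluded. The treated unit is allowed a different distribution in Theorem~\ref{th:sel}. Part (ii) covers discrete loadings, continuous loadings and combinations of the two. It is void when $F=0$. \citet{zhang2022} allow fixed loadings and local dependence, so their assumptions and ours are not nested.

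\begin{condition}\label{c:mix}
The process $\{v_t\}$ and, given $u_i=u$, the process $\{\epsilon_{i,t}\}$ are stationary Markov chains. Let $\rho(h)$ be the supremum over these chains of the maximal correlation between the states at times $0$ and $h$. Let $\beta(h)$ be the supremum of the total variation distance between the joint law of these two states and the product of their marginals. There are $C_0<\infty$ and $\varrho<1$ such that $\rho(h)+\beta(h)\le C_0\varrho^h$ for all $h\ge1$.
\end{condition}

Only the latent states need be Markov. The condition allows Gaussian autoregressions with type-dependent coefficients bounded away from $\pm1$, stochastic volatility driven by such processes, and switching among finitely many regimes by an irreducible aperiodic chain. We say that \emph{periods are independent} if all these chains are i.i.d.\ sequences, so that $\beta(h)=0$ for $h\ge1$.

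Let $\calV$ be the space of paths $h_t=b_0+\blam_t^\top{\bf b}$ with $b_0\in\mathbb R$ and ${\bf b}\in\mathbb R^F$.

\begin{condition}\label{c:trend}
There is a constant $C_1$ such that $\max_{t\in\calT_0\cup\calT_1}h_t^2\le C_1T_0^{-1}\sumt h_t^2$ for all $h\in\calV$ and all large $T_0$.
\end{condition}

This bounded leverage condition is a scale-free form of the assumption on the factors in \citet{abadie2010}. It holds for bounded factors whose pretreatment covariance matrix is uniformly nonsingular. It also holds for polynomial trends of any fixed degree if $T_1=O(T_0)$. Unlike Condition~2 of \citet{zhang2022}, it does not require the factors to have the same moments before and after treatment.

\begin{condition}\label{c:growth}
$J\to\infty$, and one of the following holds:
\begin{enumerate}[(i)]
\item $\E|g_{i,t}|^p<\infty$ and $J=O(T_0^{1+p/2})$ for some $p\ge2$;
\item $g$ is bounded and $\log J=o(T_0)$.
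\end{enumerate}
\end{condition}

The moment in (i) is an average over the population. Variances need not be bounded across units, which matters when a pool mixes large and very small regions or firms. No moments of $\bmu_i$ are needed.

Define
\[
m(u,v)=\E(g_{i,t}\mid u_i=u,v_t=v),\qquad e_{i,t}=g_{i,t}-m(u_i,v_t),
\]
and let $\sigma^2(u)=\E(e_{i,t}^2\mid u_i=u)$ and $\sigma^2=\E e_{i,t}^2$. The oracle counterfactual is
\[
y^*_t=\delta_t+\blam_t^\top\bmu_0+m(u_0,v_t),\qquad\text{so that}\qquad y^N_{0,t}=y_t^*+e_{0,t}.
\]

\begin{theorem}\label{th:con}
Under Conditions~\ref{c:units}--\ref{c:growth}, for every $\eta>0$,
\begin{equation}\label{con1}
\Pr(|\wh y_t-y_t^*|\ge\eta)\le(J+2)\beta(t)+o(1)\quad\text{uniformly in }t\in\calT_1.
\end{equation}
Moreover, for every bounded Lipschitz function $\varphi$,
\begin{equation}\label{con2}
L_{T_0}(\wh\w)\pto\sigma^2(u_0),\qquad
\frac1{T_0}\sumt\varphi(y^N_{0,t}-\wh y_t)\pto\E\{\varphi(e_{0,0})\mid u_0\}.
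\end{equation}
\end{theorem}

The first term in \eqref{con1} is zero with independent periods. Otherwise it is negligible once $t$ exceeds a constant multiple of $\log J$. At such dates there is asymptotically no interpolation bias, however nonlinear or discontinuous $g$ is. The reason is that each type defines a point $m(u,\cdot)$ in a separable Hilbert space. A large pool contains many controls near the treated unit's point, and averaging them removes their noise. The SCM need not select these controls, but it fits at least as well as they do.

By \eqref{con2}, the pretreatment residuals reveal the distribution of $e_{0,t}$ given $u_0$. If that distribution is continuous and periods are independent, the relative rank of $\wh\alpha_{0,t}-\alpha_{0,t}$ among the residuals is therefore asymptotically uniform. Their empirical quantiles then give a prediction interval for $\alpha_{0,t}$ with asymptotically exact coverage.

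\subsection{Asymptotic optimality among all estimators}

To avoid assuming uniform integrability we use the usual trimmed risk \citep[e.g.,][]{hansen2016}. Put
\[
R_K(\wt y)=\frac1{T_1}\sumT\E\min\{(y^N_{0,t}-\wt y_t)^2,K\},
\]
\[
\underline R(\wt y)=\lim_{K\to\infty}\liminf_{T_0\to\infty}R_K(\wt y),\qquad
\overline R(\wt y)=\lim_{K\to\infty}\limsup_{T_0\to\infty}R_K(\wt y).
\]
The expectation includes the randomness of any estimated weights. The untrimmed MSPE is $R_\infty$.

\begin{condition}\label{c:horizon}
Either periods are independent, or $T_1/\log J\to\infty$.
\end{condition}

With independent periods $T_1$ may equal one. Given Condition~\ref{c:growth}, the second alternative holds whenever $T_1$ is of the order of $T_0$.

\begin{theorem}\label{th:opt}
Under Conditions~\ref{c:units}--\ref{c:horizon}, every estimator $\wt y$ satisfies
\begin{equation}\label{opt1}
\overline R(\wh y)=\sigma^2\le\underline R(\wt y).
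\end{equation}
Suppose in addition that periods are independent, $\sigma^2>0$, and $\E(|y^N_{i,t}-\delta_t|^q\mid u_i)$ is bounded by a constant, uniformly in $t$, for some $q>2$. Then
\begin{equation}\label{opt2}
\frac{R_\infty(\wh y)}{\inf_{\wt y}R_\infty(\wt y)}\to1.
\end{equation}
\end{theorem}

Statement \eqref{opt2} has the form of the optimality theorems of \citet{zhang2022}, with the infimum over weights replaced by an infimum over all estimators. Together with \eqref{con2}, the theorem also says what an imperfect fit means under these conditions. The limiting pretreatment error is the irreducible error, so a poor fit is no evidence that another method would predict better.

Treatment is rarely assigned at random. The next result lets the law of the latent variables be reweighted by any function of the treated unit's type, its past shocks, and the aggregate states before and after treatment.

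\begin{theorem}\label{th:sel}
Let Conditions~\ref{c:units}--\ref{c:growth} hold under a law $P$, with independent periods and $T_1$ fixed. Let the data be generated by a law $Q$ that has a $\calG$-measurable density with respect to $P$, does not depend on $T_0$, and satisfies $\sigma_Q^2=T_1^{-1}\sumT\E_Qe_{0,t}^2<\infty$. Then, under $Q$,
\[
\wh\alpha_{0,t}-\alpha_{0,t}=e_{0,t}+o_p(1),\qquad\E_Q(e_{0,t}\mid\calG)=0,\qquad t\in\calT_1,
\]
and \eqref{opt1} holds with $\sigma_Q^2$ in place of $\sigma^2$.
\end{theorem}

Absolute continuity is an overlap requirement. It excludes a treated unit of a kind that never occurs among the controls, and a posttreatment state of a kind that never occurs before treatment. The density may be unbounded and need not be known.

\subsection{The size of the donor pool and a model-free characterization}

We now show that both parts of Condition~\ref{c:growth} are sharp.

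\begin{theorem}\label{th:nec}
Let $J\to\infty$. In each of the following cases there is a DGP with $F=0$, $\delta_t=0$ and independent periods, satisfying Conditions~\ref{c:units}--\ref{c:trend}, for which $\wh y_1-y_1^*$ does not converge to zero in probability and $\overline R(\wh y)>\sigma^2$.
\begin{enumerate}[(i)]
\item If $p\ge2$, $J/T_0^{1+p/2}$ is unbounded and $\log J=o(T_0)$, the DGP has $\E|g_{i,t}|^p<\infty$ and the failure occurs for every tie-breaking rule.
\item If $\log J\neq o(T_0)$, the DGP is bounded and the failure occurs for some tie-breaking rule.
\end{enumerate}
\end{theorem}

The DGP in (i) is Gaussian white noise with unit-specific variances. Overfitting sets in when the pool contains about $T_0$ controls with standard deviation $T_0^{1/2}$. With weights of order $1/T_0$ they absorb a fixed share of the treated unit's noise, and they add a fixed amount of noise after treatment. A finite $p$th moment limits the number of such controls to $o(JT_0^{-p/2})$, which explains the exponent.

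The latent variables can now be removed from the statement. An infinite array $\{y^N_{i,t}:i\ge0,t\in\mathbb Z\}$ is \emph{separately exchangeable} if its law is unchanged by finite permutations of the units and, separately, of the periods.

\begin{theorem}\label{th:free}
Let $J\to\infty$ and $p\ge2$. The convergence
\begin{equation}\label{free}
\wh y_1\pto\E\big\{y^N_{0,1}\mid y^N_{i,t},\ (i,t)\ne(0,1)\big\}
\end{equation}
holds for every separately exchangeable array with $\E|y^N_{i,t}|^p<\infty$ and every tie-breaking rule if and only if $J=O(T_0^{1+p/2})$. It holds for every bounded separately exchangeable array and every tie-breaking rule if and only if $\log J=o(T_0)$.
\end{theorem}

The right side of \eqref{free} is the best predictor for someone who knows the law of the array and sees all of its other entries.

\section{Examples}\label{sec:examples}

Two analytical examples illustrate the speed of convergence and the role of the horizon.

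\subsection{Bounded outcomes}

Theorem~\ref{th:con} gives no rate, because it does not restrict the heterogeneity of the population. To measure that heterogeneity, partition the types into at most $N$ measurable cells. Let $D_N$ be the infimum, over such partitions, of the expected variance of $m(u_0,v_0)$ given $v_0$ and the cell of $u_0$. This is the approximation error of the best grouped fixed effects model with $N$ groups \citep{bonhomme2022}.

\begin{proposition}\label{p:rate}
Let Condition~\ref{c:units} hold with $F=0$, independent periods and $|g|\le1$. For all $J,T_0\ge1$,
\[
R_\infty(\wh y)-\inf_{\wt y}R_\infty(\wt y)\le\inf_{N\ge1}\Big(D_N+\frac{4N}{J+1}\Big)+5\sqrt{\frac{\log J}{T_0}}.
\]
\end{proposition}

The last term is the familiar cost of convex aggregation \citep{juditsky2000}. If $u_i\in[0,1]^d$ and $m$ is H\"older in $u$ with exponent $s\le1$, uniformly in $v$, then $D_N=O(N^{-2s/d})$ and the first term is $O(J^{-2s/(2s+d)})$. This is the classical rate for regression on \emph{observed} types. For $T_0$ large enough, the SCM achieves it without knowing the types, $s$ or $d$.

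\subsection{Persistent shocks and a short horizon}

\begin{proposition}\label{p:short}
Let the $\{y^N_{i,t}\}$ be independent across units, each a stationary Gaussian AR(1) process with mean zero, variance one and coefficient $a\in(0,1)$. Let $T_1=1$, $J\to\infty$ and $J=o(T_0^{1/4})$. Let $\wt y_1$ be the outcome at time $1$ of the control closest to the treated unit at time $0$. Then $\underline R(\wh y)=1$ and $\overline R(\wt y)=2(1-a^2)$.
\end{proposition}

Matching wins when $a^2>1/2$, so Condition~\ref{c:horizon} cannot be dropped. This does not contradict the theorems of \citet{zhang2022}. For finite $T_1$ they compute the risk of a fixed weight vector and then substitute the estimated weights. That assigns risk $2$ to any single match, because it omits the dependence between the choice of the match and later shocks.

\section{Conclusion}\label{sec:conclusion}

When units come from a common population and Conditions~\ref{c:units}--\ref{c:horizon} hold, restricting attention to convex combinations of controls costs nothing asymptotically. The original SC estimator recovers the oracle counterfactual without linearity or tuning, and no estimator has lower asymptotic trimmed risk. With $p$ moments the guarantee extends to donor pools of order $T_0^{1+p/2}$ and no further.

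These are first-order results for a fixed population. They do not say that the SCM converges at the best rate, and they do not cover treated units without overlap or local dependence between units. At short horizons with persistent shocks, recent outcomes carry information that the SCM can fail to use.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{APPENDIX}

Write $T=T_0$, $U=(u_0,u_1,\ldots)$, $\g_t=(g_{1,t},\ldots,g_{J,t})^\top$, $\|x\|_T^2=T^{-1}\sumt x_t^2$ and $\varphi_K(x)=\min(x^2,K)$. For $\w\in\calH$,
\[
y^N_{0,t}-\sumj w_jy^N_{j,t}=g_{0,t}-\w^\top\g_t+h_t(\w),\qquad h_t(\w)=\blam_t^\top\Big(\bmu_0-\sumj w_j\bmu_j\Big),
\]
and $h(\w)\in\calV$. Put $\wh h=h(\wh\w)$. Given $U$, the process $X_t=(v_t,\epsilon_{0,t},\ldots,\epsilon_{J,t})$ is a stationary Markov chain with independent components. Let $\pi$ be its marginal law.

\section{Proof of Theorem~\ref{th:con}}

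We need four lemmas. The first says that a trimmed risk close to $\sigma^2$ forces closeness to the oracle.

\begin{lemma}\label{l:id}
Let $(u,v,\epsilon)$ have the law of $(u_0,v_0,\epsilon_{0,0})$ and let $e=g(u,v,\epsilon)-m(u,v)$. For each $\eta>0$ there are constants $c_K\to0$ such that
\[
\E\varphi_K(e+d)\ge\sigma^2+\eta^2\Pr(|d|\ge\eta)-c_K
\]
for every random variable $d$ that is independent of $\epsilon$ given $(u,v)$.
\end{lemma}

\begin{proof}
Fix $(u,v)$ with $s^2=\E(e^2\mid u,v)<\infty$. The function $f_K(x)=\E\{\varphi_K(e+x)\mid u,v\}$ extends continuously to $[-\infty,\infty]$, with value $K$ at the endpoints. Thus $s^2+\eta^21(|x|\ge\eta)-f_K(x)$ is upper semicontinuous on a compact set. As $K\to\infty$ it decreases to $\eta^21(|x|\ge\eta)-x^2$, whose maximum is zero. By compactness its maximum $\Delta_K(u,v)$ decreases to zero. Since $\Delta_K\le s^2+\eta^2$, we have $c_K=\E\Delta_K\to0$. Now take expectations in
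\begin{equation}\label{pointwise}
f_K(d)\ge s^2+\eta^21(|d|\ge\eta)-\Delta_K(u,v).\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{l:fit}
$\limsup_T L_{T_0}(\wh\w)\le\sigma^2(u_0)$ almost surely.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $v_0$ and fix an integer $n$. As $L^2(\nu)$ is separable, the types can be partitioned, up to a null set, into countably many cells on each of which $m(u,\cdot)$ varies by at most $1/n$ in $L^2(\nu)$ and $\sigma^2(u)$ varies by at most $1$.

Consider a cell $A$. By Condition~\ref{c:units}(ii), the measure $\Pr(\bmu_i\in\cdot\,,u_i\in A)$ is a countable sum of measures $Q'$, each having a density on an affine subspace $E$, possibly a point. The boundary of a convex subset of $E$ is a null set. Hence $Q'$-almost every point is interior, relative to $E$, to the convex hull of the support of $Q'$. Almost surely the loadings of the controls in $A$ include a dense subset of this support, even after finitely many controls are removed. The convex hull of such a subset contains that interior.

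It follows that, almost surely, there are $n$ disjoint finite sets of controls in the cell of $u_0$, each having $\bmu_0$ in the convex hull of its loadings. Average the $n$ corresponding weight vectors. The result $\w^\circ$ depends only on $U$, has finite support, and satisfies $h(\w^\circ)=0$ and $\sum_j(w_j^\circ)^2\le1/n$. It belongs to $\calH$ for large $T$, because $J\to\infty$. Given $(U,v_t)$, the $e_{i,t}$ are independent with mean zero. The ergodic theorem, applied given $U$, yields
\begin{align*}
L_{T_0}(\w^\circ)&\to\sigma^2(u_0)+\Big\|m(u_0,\cdot)-\sum_jw_j^\circ m(u_j,\cdot)\Big\|^2_{L^2(\nu)}+\sum_j(w^\circ_j)^2\sigma^2(u_j)\\
&\le\sigma^2(u_0)+n^{-2}+\{\sigma^2(u_0)+1\}/n.
\end{align*}
Use $L_{T_0}(\wh\w)\le L_{T_0}(\w^\circ)$ and let $n\to\infty$.
\end{proof}

Fix an integer $k$ with $\rho(k)\le1/4$, and put $\theta_0=1/(2k)$. The next inequality is of a known type \citep{lezaud1998,paulin2015}. We include a proof because its constants must not depend on $J$.

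\begin{lemma}\label{l:mgf}
Let the functions $f_t$ take values in $[0,1]$ and have variance at most $s^2$ under $\pi$. For $|\theta|\le\theta_0$,
\[
\E\Big[\exp\Big\{\theta\sumt(f_t(X_t)-\pi f_t)\Big\}\Bigm|U\Big]\le\exp(3kT\theta^2s^2).
\]
\end{lemma}

\begin{proof}
For independent pairs, the maximal correlation between the vector of first members and the vector of second members is the largest of the pairwise maximal correlations \citep{witsenhausen1975}. So the $k$-step transition operator $\mathsf P$ of $X_t$ satisfies $\|\mathsf Pf-\pi f\|\le\|f-c\|/4$ in $L^2(\pi)$, for every constant $c$.

Let $|\vartheta|\le1/2$, $\gamma=2|\vartheta|s$ and $G=\exp\{\vartheta(f_t-\pi f_t)\}$. Then $G\le2$, $\|G-1\|\le\gamma$ and $\pi G\le1+\vartheta^2s^2$. For $f\ge0$ write $a=\pi f$, $b=\|f-a\|$ and $Z(f)=a+2\gamma b$. We have
\[
\pi(Gf)\le(1+\vartheta^2s^2)a+\gamma b,\qquad
\|\mathsf P(Gf)-\pi(Gf)\|\le\tfrac14\|Gf-a\|\le\tfrac14(\gamma a+2b).
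\]
Therefore $Z(\mathsf P(Gf))\le(1+3\vartheta^2s^2)Z(f)$. Iterating from $f=1$ bounds the exponential moment at $\vartheta$ of a sum over $n$ periods spaced $k$ apart by $\exp(3n\vartheta^2s^2)$. Apply H\"older's inequality to the $k$ residue classes, with $\vartheta=k\theta$.
\end{proof}

The fourth lemma is the main step.

\begin{lemma}\label{l:ulln}
Let $\varphi$ be bounded and Lipschitz. For nonrandom $\w$ and $h$, put
\[
\Gamma_T(\w,h)=\frac1T\sumt\varphi(g_{0,t}-\w^\top\g_t+h_t),\qquad\Gamma(\w,h)=\E\{\Gamma_T(\w,h)\mid U\}.
\]
Then $\sup|\Gamma_T-\Gamma|\pto0$, where the supremum is over $\w\in\calH$ and $h\in\calV$ with $\|h\|_T\le J$.
\end{lemma}

\begin{proof}
We may assume that $\varphi$ is $1$-Lipschitz with values in $[0,1]$. Fix $\eta\in(0,1)$. Constants $C$ depend only on $p$ and $k$. Assume first Condition~\ref{c:growth}(i), and let $S_j=1+\E(g_{j,0}^2\mid u_j)$. By Jensen's inequality, $\E S_j^{p/2}<\infty$.

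\emph{Step 1: deleting periods.} We show that after deleting $o_p(T)$ periods one can write $g_{j,t}=A_{j,t}+B_{j,t}$ on the remaining periods, where, simultaneously for all $j\le J$,
\begin{equation}\label{split}
\frac1T\sum_tA_{j,t}^2\le24S_j,\qquad\frac1T\sum_t|B_{j,t}|\le C\eta.
\end{equation}
Say that an entry has level $l\ge1$ if $2^{l-1}<|g_{j,t}|\le2^l$. Let $q_{jl}$ be the probability of this event given $u_j$, and let $N_{jl}$ be the number of pretreatment entries of control $j$ at level $l$. Define
\[
n_l=\big\lceil2(p+1)\theta_0^{-1}\log^+(\eta T/2^l)\big\rceil,
\]
so that $\sum_l2^ln_l\le C\eta T$. Whenever $N_{jl}>6Tq_{jl}+n_l$, delete all $N_{jl}$ periods concerned.

Lemma~\ref{l:mgf} with $s^2=q_{jl}$ gives $\E(e^{\theta_0N_{jl}}\mid U)\le e^{3\theta_0Tq_{jl}}$. For integers $N\ge0$ and reals $x\ge0$ we have $N1(N>x)\le Ce^{-\theta_0x/2}(e^{\theta_0N}-1)$. Hence
\begin{align*}
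\E\{N_{jl}1(N_{jl}>6Tq_{jl}+n_l)\mid U\}&\le Ce^{-\theta_0n_l/2}(1-e^{-3\theta_0Tq_{jl}})\\
&\le CTq_{jl}\min\{1,(2^l/\eta T)^{p+1}\}.
\end{align*}
Summing over $j$ and $l$, the expected number of deleted periods is at most
\[
CTJ\,\E\min\{1,(2|g_{1,0}|/\eta T)^{p+1}\}=TJ\,o(T^{-p})=o(T).
\]
The first equality is dominated convergence, and the second uses $1+p/2\le p$.

At most $6Tq_{jl}+n_l$ entries of control $j$ remain at level $l$. Assign $n_l$ of them, or all of them if there are fewer, to $B$. Assign every other remaining entry, including those of modulus at most one, to $A$. The second bound in \eqref{split} follows from $\sum_l2^ln_l\le C\eta T$. The first follows from $1+6\sum_l4^lq_{jl}\le24S_j$.

\emph{Step 2: a small grid.} Let $\tau_j=\eta^2/S_j$ and
\[
\calN=\Big\{\wt\w:\ \wt w_j\in\{0,\tau_j,2\tau_j,\ldots\}\text{ for all }j,\ \sumj\wt w_j\le4\Big\}.
\]
This set depends only on $U$. For any $\gamma>0$, summing $\exp\{\gamma T(4-\sum_j\wt w_j)\}$ over the whole nonnegative lattice gives
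\begin{equation}\label{count}
\log|\calN|\le4\gamma T-\sumj\log(1-e^{-\gamma T\tau_j})\le4\gamma T+\sumj\frac1{e^{\gamma T\tau_j}-1}.
\end{equation}
Since $p\ge2$, we have $(e^x-1)^{-1}\le Cx^{-p/2}\min(1,1/x)$ for all $x>0$. The last sum in \eqref{count} thus has expectation at most
\[
CJ(\gamma\eta^2T)^{-p/2}\,\E\big[S_1^{p/2}\min\{1,S_1/(\gamma\eta^2T)\}\big]=o(JT^{-p/2})=o(T).
\]
As $\gamma$ is arbitrary, $\log|\calN|=o_p(T)$.

Under Condition~\ref{c:growth}(ii), take instead $S_j=1+\sup g^2$, $A=g$ and $B=0$, and delete nothing. Then \eqref{split} holds. The last sum in \eqref{count} is $O(Je^{-cT})$ for some $c>0$, so again $\log|\calN|=o(T)$.

\emph{Step 3: rounding.} Fix the data and $\w\in\calH$. Round each $w_j$ independently to one of the two adjacent multiples of $\tau_j$, preserving its mean. The rounded value $\wt w_j$ has variance at most $\tau_jw_j$. The three quantities
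\[
\sumj\wt w_j,\qquad\int\{(\wt\w-\w)^\top\g\}^2d\pi,\qquad\frac1T\sum_t\Big\{\sumj(\wt w_j-w_j)A_{j,t}\Big\}^2
\]
therefore have expectations, over the rounding, of at most $1$, $\eta^2$ and $24\eta^2$. By Markov's inequality, some realization makes them at most $4$, $4\eta^2$ and $96\eta^2$. This $\wt\w$ lies in $\calN$ and satisfies $\sum_j|\wt w_j-w_j|\le5$. So by \eqref{split},
\[
\frac1T\sum_t\Big|\sumj(\wt w_j-w_j)B_{j,t}\Big|\le5C\eta.
\]

The set $\{h\in\calV:\|h\|_T\le J\}$ has a nonrandom $\eta$-net $\calN'$ for $\|\cdot\|_T$ with at most $(1+2J/\eta)^{F+1}$ points. Every admissible $(\w,h)$ thus has a counterpart $(\wt\w,\wt h)\in\calN\times\calN'$ with
\[
|\Gamma(\w,h)-\Gamma(\wt\w,\wt h)|\le3\eta,\qquad|\Gamma_T(\w,h)-\Gamma_T(\wt\w,\wt h)|\le C\eta+o_p(1).
\]
The $o_p(1)$ term is the share of deleted periods and does not depend on $(\w,h)$. Finally, Lemma~\ref{l:mgf} with $s=1$ and $\theta=\pm\eta/(6k)$ gives
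\[
\Pr\Big(\max_{\calN\times\calN'}|\Gamma_T-\Gamma|>\eta\Bigm|U\Big)\le2|\calN||\calN'|e^{-T\eta^2/(12k)}\pto0.
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

We now prove Theorem~\ref{th:con}. By Lemma~\ref{l:fit} and $\E\max_{0\le j\le J}\|g_{j,\cdot}\|_T^2=O(J)$,
\[
\|\wh h\|_T\le L_{T_0}(\wh\w)^{1/2}+2\max_{0\le j\le J}\|g_{j,\cdot}\|_T=O_p(J^{1/2}).
\]
So Lemma~\ref{l:ulln} applies at $(\wh\w,\wh h)$ with probability tending to one.

Given $U$, draw a state $X^\dagger$ from $\pi$, independently of the chain. Let $v^\dagger$, $\g^\dagger$ and $e^\dagger$ be the corresponding aggregate state, control vector and treated noise. Draw $\tau$ and $\tau'$ uniformly from $\calT_0$, independently of each other and of everything else. Put $D=m(u_0,v^\dagger)-\wh\w^\top\g^\dagger$. Then
\begin{equation}\label{ghost}
\Gamma(\wh\w,\wh h)=\E\{\varphi(e^\dagger+D+\wh h_\tau)\mid U,(X_t)_{t\le0}\}.
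\end{equation}
For $\varphi=\varphi_K$ we have $\Gamma_T(\wh\w,\wh h)\le\min\{L_{T_0}(\wh\w),K\}$. Lemma~\ref{l:id} with $d=D+\wh h_\tau$, followed by Lemmas~\ref{l:ulln} and~\ref{l:fit} and bounded convergence, gives
\begin{equation}\label{sandwich}
\sigma^2+\eta^2\Pr(|D+\wh h_\tau|\ge\eta)-c_K\le\E\min\{L_{T_0}(\wh\w),K\}+o(1)\le\sigma^2+o(1).
\end{equation}
Letting $T\to\infty$ and then $K\to\infty$ shows that $D+\wh h_\tau\pto0$.

Next we pass from pretreatment to posttreatment dates. The same convergence holds for $\tau'$, so $\wh h_{\tau'}-\wh h_\tau\pto0$. Hence the share $\chi$ of periods $t\in\calT_0$ with $|\wh h_t-\wh h_\tau|>\eta$ is $o_p(1)$. The path $\wh h-\wh h_\tau$ belongs to $\calV$. By Condition~\ref{c:trend}, its largest modulus $M$ on $\calT_0\cup\calT_1$ satisfies $M^2\le C_1(\eta^2+\chi M^2)$. Thus $M^2\le2C_1\eta^2$ with probability tending to one. As $\eta$ is arbitrary,
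\begin{equation}\label{post}
\max_{t\in\calT_1}|D+\wh h_t|\pto0.
\end{equation}
Now $y_t^*-\wh y_t=m(u_0,v_t)-\wh\w^\top\g_t+\wh h_t$, which is $D+\wh h_t$ with $X_t$ in place of $X^\dagger$. Given $U$, the laws of $((X_s)_{s\le0},X_t)$ and $((X_s)_{s\le0},X^\dagger)$ differ by at most $(J+2)\beta(t)$ in total variation. This follows from the Markov property and the independence of the $J+2$ components. So \eqref{post} implies \eqref{con1}.

The second part of \eqref{con2} follows from Lemma~\ref{l:ulln}, \eqref{ghost} and $D+\wh h_\tau\pto0$. For the first part, write $L=L_{T_0}(\wh\w)$. By \eqref{sandwich} and Lemma~\ref{l:fit},
\[
\E\{\sigma^2(u_0)-L\}_+\le\sigma^2-\E\min(L,K)+\E\{\min(L,K)-\sigma^2(u_0)\}_+\le c_K+o(1).
\]
Let $K\to\infty$ and combine with Lemma~\ref{l:fit}.\qed

\section{Proofs of Theorems~\ref{th:opt} and~\ref{th:sel}}

We begin with \eqref{opt1}. By Conditions~\ref{c:mix} and~\ref{c:horizon}, the average $T_1^{-1}\sumT\min\{1,(J+2)\beta(t)\}$ is either zero or $O(T_1^{-1}\log J)=o(1)$. Also,
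\[
|\varphi_K(e+d)-\varphi_K(e)|\le\min(K,2K^{1/2}|d|).
\]
So \eqref{con1} gives $R_K(\wh y)\to\E\varphi_K(e_{0,0})$, which increases to $\sigma^2$ as $K\to\infty$.

For any estimator, $y^N_{0,t}-\wt y_t=e_{0,t}+d$, where $d=y^*_t-\wt y_t$ is $\calG$-measurable. Replace $\epsilon_{0,t}$ by a draw from its stationary law given $u_0$, independent of $\calG$ given $u_0$. This changes $\E\varphi_K(e_{0,t}+d)$ by at most $K\beta(t)$. Lemma~\ref{l:id} then yields
\[
R_K(\wt y)\ge\sigma^2-c_K-\frac K{T_1}\sumT\beta(t),
\]
and the last term tends to zero. This proves \eqref{opt1}.

For \eqref{opt2}, independence of periods gives $\E(e_{0,t}\mid\calG)=0$, so
\begin{equation}\label{pyth}
R_\infty(\wt y)=\sigma^2+\frac1{T_1}\sumT\E(\wt y_t-y^*_t)^2.
\end{equation}
The infimum over estimators is $\sigma^2$. Given $U$, the weight $\wh\w$ is independent of the posttreatment outcomes. By Jensen's inequality,
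\[
\E|\wh y_t-\delta_t|^q\le\E\sumj\wh w_j\,\E(|y^N_{j,t}-\delta_t|^q\mid u_j),
\]
which is uniformly bounded, and so is $\E|y_t^*-\delta_t|^q$. The variables $(\wh y_t-y_t^*)^2$ are thus uniformly integrable. Hence \eqref{con1} gives $\max_{t\in\calT_1}\E(\wh y_t-y_t^*)^2\to0$, which proves \eqref{opt2}.

For Theorem~\ref{th:sel}, convergence in $P$-probability implies convergence in $Q$-probability, so $\wh y_t-y_t^*\pto0$ under $Q$. This gives the expansion and, as above, $\overline R(\wh y)=\sigma_Q^2$. The density is $\calG$-measurable, so the law of $\epsilon_{0,t}$ given $\calG$ is the same under $Q$ as under $P$. Hence $\E_Q(e_{0,t}\mid\calG)=0$, and $\E_Q\{\varphi_K(e_{0,t}+d)\mid\calG\}=f_K(d)$ for $\calG$-measurable $d$. Integrate \eqref{pointwise} under $Q$. Since $\sigma_Q^2<\infty$, dominated convergence gives $\E_Q\Delta_K(u_0,v_t)\to0$, and the lower bound follows.\qed

\section{Proofs of Theorems~\ref{th:nec} and~\ref{th:free}}

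In both DGPs below, the law of $\wh y_t-y_t^*$ is the same for all $t\ge1$. By Lemma~\ref{l:id}, it suffices to show that $\wh y_1-y_1^*$ does not tend to zero in probability.

\emph{Part (i).} Choose inductively increasing values $n_1,n_2,\ldots$ of $T$, with increasing pool sizes $J_1,J_2,\ldots$, such that
\[
\frac{n_r^{1+p/2}}{J_r}\le2^{-r-1},\qquad\frac{n_r}{J_r}\le\frac{2^{-r}}{J_{r-1}},\qquad\frac{n_{r-1}\log J_r}{n_r}\le\frac1r,
\]
where $n_0=J_0=1$. This is possible because $T^{1+p/2}/J\to0$ along a subsequence and $\log J=o(T)$. Let $u_i=r$ with probability $n_r/J_r$ for $r\ge1$, and $u_i=0$ otherwise. Then $\Pr(u_i=0)\ge1/2$. Put
\[
y^N_{i,t}=n_{u_i}^{1/2}\epsilon_{i,t},
\]
with i.i.d.\ standard normal $\epsilon_{i,t}$ independent of the types. The first requirement gives $\E|y^N_{i,t}|^p<\infty$. The oracle is $y^*_t=0$.

Take $T=n_r$, let $r\to\infty$, and condition on $u_0=0$. By the second requirement, with probability tending to one no control has type above $r$. The set $I$ of controls of type $r$ satisfies $|I|/T\pto1$. Let $\beps_i\in\mathbb R^T$ collect the pretreatment shocks of unit $i$. The variables $z_j=\beps_j^\top\beps_0/\|\beps_0\|$ are i.i.d.\ standard normal. Given $\beps_0$, they are independent of the components of the $\beps_j$ orthogonal to $\beps_0$.

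Spread weight $1/4$ equally over the controls $j\in I$ with $z_j>0$, whose number is $T/2+o_p(T)$. Spread weight $3/4$ equally over the controls of type $0$, whose average has $\|\cdot\|_T$-norm $o_p(1)$. Splitting the residual along $\beps_0$ and its orthogonal complement shows that the loss of this weight converges in probability to
\[
\Big(1-\tfrac14\sqrt{2/\pi}\Big)^2+\tfrac2{16}<0.77.
\]
On the other hand, let $V=T\sum_{j\in I}\wh w_j^2$. Expand the square in $L_{T_0}$ and drop the term that is quadratic in the weights:
\[
L_{T_0}(\wh\w)\ge\frac{\|\beps_0\|^2}T-\frac{2\|\beps_0\|}T\sumj\wh w_jn_{u_j}^{1/2}z_j\ge1-2\{1+o_p(1)\}V^{1/2}-o_p(1).
\]
Here the types below $r$ contribute $O_p\{(n_{r-1}\log J_r/n_r)^{1/2}\}=o_p(1)$. For type $r$ we used the Cauchy--Schwarz inequality and $T^{-1}\sum_{j\in I}z_j^2\pto1$. Consequently, with probability tending to one, every minimizer has $V\ge0.01$. Given the types and the pretreatment data, $\wh y_1$ is normal with mean zero and variance at least $V$. Removing the conditioning on $u_0=0$, we obtain $\liminf_r\Pr(|\wh y_1|\ge0.1)\ge0.15$.

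\emph{Part (ii).} Along a subsequence, $\log J\ge2\gamma T$ for some $\gamma>0$. Let all outcomes be i.i.d.\ Bernoulli with a mean $b\in(0,1/2)$ whose entropy $H(b)$ is below $\gamma$. Given the treated unit's pretreatment path, each control reproduces it exactly with probability $\exp[-T\{H(b)+o_p(1)\}]$. So an exact copy exists with probability tending to one along the subsequence. Putting all weight on the first copy minimizes $L_{T_0}$ and gives $\wh y_1\in\{0,1\}$, whereas $y_1^*=b$. This completes the proof of Theorem~\ref{th:nec}.

For Theorem~\ref{th:free} we use the representation theorem of \citet{hoover1979} and \citet{aldous1981}. Every separately exchangeable array has the law of $\{g(\omega,u_i,v_t,\epsilon_{i,t})\}$ for some measurable $g$, where all arguments are i.i.d.\ uniform on $[0,1]$. Under the stated growth conditions, Conditions~\ref{c:units}--\ref{c:growth} hold given almost every $\omega$, with $F=0$ and independent periods. Theorem~\ref{th:con} and bounded convergence give
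\[
\wh y_1\pto y_1^*=\E(y^N_{0,1}\mid\omega,u_0,v_1).
\]
As a limit of functions of the other entries, $y_1^*$ is almost surely a function of those entries. It is also the conditional mean of $y^N_{0,1}$ given all latent variables except $\epsilon_{0,1}$, and these determine the other entries. Hence $y_1^*$ equals the right side of \eqref{free}.

Conversely, both arrays constructed for Theorem~\ref{th:nec} are separately exchangeable, and the right side of \eqref{free} equals $0$ and $b$, respectively. The Bernoulli array has all moments and covers the case $\log J\ne o(T_0)$. Part (i) covers every other sequence with $J\neq O(T_0^{1+p/2})$.\qed

\section{Proofs of Propositions~\ref{p:rate} and~\ref{p:short}}

In both cases $L_{T_0}(\w)=\sum_{j,l}w_jw_l\wh\Sigma_{jl}$, where $\wh\Sigma_{jl}=T^{-1}\sumt(g_{0,t}-g_{j,t})(g_{0,t}-g_{l,t})$. For nonrandom $\w$, let $\bar L(\w)=\E\{L_{T_0}(\w)\mid U\}$.

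For Proposition~\ref{p:rate}, the summands of $\wh\Sigma_{jl}$ are i.i.d.\ given $U$ and lie in $[-1,4]$. Hoeffding's lemma and the maximal inequality for $J^2$ sub-Gaussian variables give $\E\sup_{\calH}(\bar L-L_{T_0})\le5(\log J/T)^{1/2}$. Therefore, for any weight $\w^\circ\in\calH$ that depends only on $U$,
\[
R_\infty(\wh y)=\E\bar L(\wh\w)\le\E\bar L(\w^\circ)+5(\log J/T)^{1/2}.
\]
Fix a partition with at most $N$ cells, and let $n$ be the number of controls in the cell of $u_0$. Let $\w^\circ$ be uniform on these controls, or on all controls if $n=0$. We have $\E\bar L(\w^\circ)-\sigma^2=\E\{m(u_0,v_0)-\w^{\circ\top}\g_0\}^2$.

Condition on $v_0$ and the cell labels. If $n\ge1$, the conditional mean of this square is at most the within-cell variance of $m(u_0,v_0)$ plus $1/n$. If $n=0$, it is at most $4$. In both cases it is at most the within-cell variance plus $4/(n+1)$. Given that $u_0$ lies in a cell of probability $q$, the count $n$ is binomial and $(n+1)^{-1}$ has mean at most $\{(J+1)q\}^{-1}$. Summing over cells gives $\E(n+1)^{-1}\le N/(J+1)$. Take the infimum over partitions and use \eqref{pyth}.

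For Proposition~\ref{p:short}, let $\bar\w$ be the vector of equal weights. Then $\bar L(\w)=1+1/J+\|\w-\bar\w\|^2$ on $\calH$. Each $\wh\Sigma_{jl}$ has variance $O(1/T)$, so $\sup_{\calH}|L_{T_0}-\bar L|=O_p(JT^{-1/2})$. It follows that $\|\wh\w-\bar\w\|^2=O_p(JT^{-1/2})$, and
\[
|\wh y_1|\le|\bar\w^\top\g_1|+\|\wh\w-\bar\w\|\,\|\g_1\|=O_p(J^{-1/2}+JT^{-1/4})=o_p(1).
\]
Thus $\underline R(\wh y)=\E(y^N_{0,1})^2=1$. The matching error is $a$ times the discrepancy at time $0$, which is $o_p(1)$, plus the difference of two innovations that are independent of the past. That difference is normal with mean zero and variance $2(1-a^2)$.\qed

\end{document}
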